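# State-wise Equilibrium Selection in Stochastic Games: Weighted Sums Are Asymptotically Worst-Case Optimal for Homogeneous Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zardini, Ozdaglar, Shamma and Li select a policy in a finite-horizon stochastic game by running a normal-form learning rule on the $Q$-values of each state. Which welfare guarantees could a better actor or a richer critic deliver? We study all *backward rules*, whose play at a stage depends only on the game from that stage on. Fix $n\ge2$ agents and a continuous, monotone, positively homogeneous welfare function of their expected returns. As the horizon $H$ grows, the best worst-case approximation ratio of a backward rule, over all games with rewards in $[0,1]$, converges to that of the best fixed weighted sum. This remains true when the benchmark is the best Markov perfect equilibrium with public randomization. For generalized Gini welfare with strictly decreasing positive weights, the largest possible advantage over weighted sums is $\Theta(H^{-1/2})$. For max-min welfare, the best ratio is exactly $n^{1-H}$. Finally, a two-stage example shows that a backward rule that outputs equilibria guarantees no positive fraction of the best equilibrium's total welfare. This refutes the framework's guarantee of a Pareto optimal equilibrium.

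## 1. Introduction

A natural way to choose among the outcomes of a stochastic game is to choose at each state separately, with continuation values as payoffs. Correlated $Q$-learning does this with utilitarian, egalitarian and other selection criteria [4]. Zhang et al. [1] make the idea modular: a critic computes $Q$-values, and a normal-form learning rule serves as the actor. They state three consequences. Log-linear learning maximizes the potential of a Markov potential game. The rule of Marden, Young and Pao [2] maximizes total welfare. The rule of Pradelski and Young [3] selects the Markov perfect equilibrium (MPE) of largest total welfare.

Modularity invites further substitutions. One could design an actor for a fairness criterion, let it vary with the stage, or give it return distributions or whole Pareto frontiers in place of $Q$-values. We ask how much all such changes can achieve.

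Obstacles to *exact* optimization of nonlinear criteria are well known. Harsanyi [5] derives weighted sums from expected-utility axioms. Myerson [6], the closest conceptual predecessor of this paper, derives them from efficiency and indifference to whether a choice precedes or follows a chance move. Related characterizations hold for Markov rewards [7] and distributional dynamic programming [8]. Bryce et al. [9] and Vamplew et al. [10] give examples in which local choices are suboptimal for a nonlinear objective. Recent algorithms instead augment the state with past rewards [11] or search over whole policies [12]. These results leave open how well a local rule can *approximate* a criterion, particularly a rule that is inefficient or does not maximize any function.

**Contributions.** We show that over a long horizon every backward rule has an associated weight vector. Any loss that the corresponding weighted sum would permit is approximately suffered by the rule in some game (Theorem 1). This determines the limiting worst-case ratio for every continuous, monotone, homogeneous criterion (Corollary 1). We find the sharp order of convergence for a class that includes strict generalized Gini welfare (Theorem 2), and the exact ratio at every horizon for max-min welfare (Theorem 3). In particular, maximizing total welfare, as in the second result of [1], is asymptotically worst-case optimal for all symmetric concave or convex criteria of this kind at once. The third result of [1] is false, and no change of actor repairs it (Section 5).

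## 2. Problem Settings and Preliminaries

### 2.1. The stochastic game model

There are $n\ge2$ agents, a finite state set $\mathcal S$, a finite joint action set $\mathcal A=\prod_i\mathcal A_i$, and stages $h=1,\dots,H$. Stage $h$ has reward vectors $r_h(s,a)\in[0,1]^n$ and transitions $P_h(\cdot|s,a)$. As in [1], a policy specifies lotteries $\pi_h(\cdot|s)\in\Delta(\mathcal A)$. Its vectors of values and $Q$-values are $V_h^\pi(s)$ and $Q_h^\pi(s,a)$.

Vector inequalities are coordinatewise. We write $|x|$ for the $\ell_1$ norm, $\|x\|$ for the Euclidean norm, $e_i$ for the unit vectors and $\Delta_n$ for the probability simplex.

**Definition 1 (MPE, as in [1]).** A policy $\pi$ is an MPE if, for all $h,s$, every joint action in the support of $\pi_h(\cdot|s)$ is a pure Nash equilibrium of $Q_h^\pi(s,\cdot)$. Public randomization among stage equilibria is therefore allowed.

**Definition 2 (Backward rule).** A backward rule $\sigma$ of horizon $H$ assigns a policy to every game of horizon $H$, in such a way that its stage-$h$ component depends only on $\mathcal S$, $\mathcal A$ and $(r_k,P_k)_{k\ge h}$. We also write $\sigma$ for the assigned policy.

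In Algorithm 1 of [1], the updates at stage $h$ never use data from earlier stages. Hence its marginal policy at any iteration is a backward rule, whatever the actor. So are its stationary policy and its zero-noise limit, whenever they exist. Definition 2 also permits unlimited computation, full knowledge of everyone's continuation payoffs, and communication between states of the same stage.

**Definition 3 (Criterion and ratio).** A *criterion* is a continuous nondecreasing function $W:\mathbb R_+^n\to\mathbb R_+$ with $W(tx)=tW(x)$ for $t\ge0$ and $W(\mathbf 1)>0$. A rule *has ratio* $\alpha$ if
$$W(V_h^\sigma(s))\ge\alpha\,W(V_h^\pi(s))$$
for all games of horizon $H$ and all $\pi,h,s$. Let $\alpha_H(W)$ be the supremum of the ratios of backward rules.

Our impossibility results use only MPEs as benchmarks $\pi$, and our guarantees hold against all policies. Every statement about $\alpha_H$ thus holds for either benchmark.

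### 2.2. Informal statement of the main result

In the worst case over long games, no backward rule improves appreciably on maximizing a weighted sum. Table 1 gives the consequences for standard criteria. Here $W_p(x)=(\sum_i x_i^p)^{1/p}$, with $W_\infty=\max$ and $W_{-\infty}=\min$. Generalized Gini welfare [15] is $\sum_l\omega_lx_{(l)}$, where $x_{(1)}\le\dots\le x_{(n)}$.

**Table 1.** Best ratio of a backward rule, for fixed $n$.

| Criterion | $\alpha_H$ |
|---|---|
| Weighted sum | $1$ |
| $W_p$, $0<p\le\infty$ | $n^{-\lvert 1-1/p\rvert}+o(1)$ |
| Gini, $\omega_1>\dots>\omega_n>0$ | $n\omega_n/\sum_l\omega_l+\Theta(H^{-1/2})$ |
| Geometric mean (Nash welfare) | between $n^{1-H}$ and $n^{(1-H)/n}$ |
| $W_p$, $-\infty\le p<0$ | exactly $n^{1-H}$ |

### 2.3. The guarantee of a weighted sum

**Definition 4 (Linear ratio).** Let $\lambda(W)$ be the supremum of all $\alpha$ for which some $\mu\in\Delta_n$ satisfies
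$$\mu\cdot v\ge\mu\cdot u\ \Longrightarrow\ W(v)\ge\alpha W(u)\qquad\text{for all }u,v\in\mathbb R_+^n .$$

Dynamic programming for the reward $\mu\cdot r$ is a backward rule, so $\alpha_H(W)\ge\lambda(W)$.

If $W$ is symmetric and concave, then $\lambda(W)=W(e_1)/W(\mathbf 1/n)$. Indeed, on $\Delta_n$ such a function is smallest at the vertices and largest at the center, so equal weights attain this value. For any $\mu$, the pair $u=\mathbf 1/n$, $v=e_j$ with $\mu_j\ge1/n$ gives the matching upper bound. If $W$ is symmetric and convex, exchanging the roles of vertex and center gives $\lambda(W)=W(\mathbf 1/n)/W(e_1)$.

## 3. Selection in stochastic games: the limits of backward rules

**Theorem 1.** *Let $\delta\in(0,1)$, $N=\lceil48n^6/\delta^4\rceil$ and $H\ge2nN^2+2$. For every backward rule $\sigma$ of horizon $H$, there are $\mu\in\Delta_n$ and $R\ge\delta H/(4n^3)$ with the following property.*

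*For all $u,v\in[0,1]^n$ with $\mu\cdot u\le\mu\cdot v$, some game with $n$ actions per agent and at most $n^2N^3+1$ states has an MPE $\pi$ such that, at every initial state $s$,*
$$V_1^\sigma(s)\le R\,(v+\delta\mathbf 1),\qquad V_1^\pi(s)\ge R\,(1-\delta)\,u .$$

The theorem mentions no welfare function. A single weight vector limits the guarantees of $\sigma$ for all criteria simultaneously.

**Corollary 1.** *For every criterion $W$,*
$$\lim_{H\to\infty}\alpha_H(W)=\lambda(W).$$
*Moreover, for each $\alpha>\lambda(W)$ there is $c>0$ such that, for all large $H$, every backward rule has a game and an MPE $\pi$ with $W(V_1^\sigma)\le\alpha W(V_1^\pi)-cH$. The number of states is bounded independently of $H$.*

Thus an additive allowance of $o(H)$ does not improve the limiting ratio. At finite horizons, however, weighted sums can be beaten. Call $W$ *$L$-regular* if, after multiplication by a positive constant,
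$$|d|\le W(x+d)-W(x)\le L|d|\qquad\text{for all }x,d\in\mathbb R_+^n .$$

**Theorem 2.** *Let $W$ be a criterion.*

*(a) If $W$ is $L$-regular and $H\ge n+2$, then*
$$\alpha_H(W)\le\lambda(W)+\frac{12n^3L^5}{\lfloor\sqrt{(H-2)/n}\rfloor}.$$

*(b) Suppose $W$ is concave, $W(e_i)>0$ for all $i$, and $W(e_i+e_j)>W(e_i)+W(e_j)$ for all $i\ne j$. Then there is $c_W>0$ such that*
$$\alpha_H(W)\ge\lambda(W)+c_W/\sqrt H\qquad\text{for all }H.$$
*This is achieved by a rule that uses only $h$, $H$ and the current table of $Q$-values.*

The Gini criteria in Table 1 satisfy both hypotheses, with $L=\omega_1/\omega_n$.

**Theorem 3.** *For every $H\ge1$ and every criterion, $\alpha_H(W)\ge n^{1-H}$. Equality holds for $W_p$ with $-\infty\le p<0$. For the geometric mean, $\alpha_H\le n^{(1-H)/n}$.*

**Remark 1 (Scope).** The hard games depend on the rule. The results above do not restrict guarantees on special classes, such as potential maximization in Markov potential games. They also do not cover methods that condition on past rewards, search over whole policies, or share a random draw across stages. The rules in Theorems 2(b) and 3 are centralized and stage-dependent, and their outputs need not be equilibria. We do not know whether a stage-independent rule attains the rate in Theorem 2(b). Unlike Theorem 1, the upper bounds in Theorem 3 use payoffs of very different magnitudes.

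## 4. Proof sketches for Theorems 1 and 2

Complete proofs are in Appendices A–D.

**Key technical challenge: the rule is arbitrary.** It need not be continuous or scale-invariant, and it may treat identical $Q$-tables differently. The weights must therefore be extracted from its behavior. We build a game backward and observe the rule after each stage. Definition 2 prevents it from revising those choices.

**To gain intuition: two agents.** Consider lotteries over the states built so far from which the rule obtains at most the value vector $x$. Let $F^i(x)$ be the most that agent $i$ could obtain from such a lottery in some equilibrium. These functions are concave.

Take points $x,y$ on the curve $F^1+F^2=1$ with $F^1(x)=F^1(y)+d$ and $d>0$. Add a state offering two options: the lottery attaining $F^1(x)$ and the lottery attaining $F^2(y)$. Whatever the rule does, its value is at most some $z\in[x,y]$. Yet agent 1 could obtain $F^1(x)$ in one equilibrium, and agent 2 could obtain $F^2(y)$ in another. The updated functions therefore satisfy
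$$F^1(z)+F^2(z)\ge1+d.$$
This pushes the curve toward the origin, unless its curvature absorbs the gain.

Cut the curve into $N$ pieces. Curvature absorbs $O(1/N)$ of the total variation of $F^1$. Any remaining variation $D$ moves the curve by about $D/N$ per stage. If the curve stays away from the origin, then at some stage the variation is $O(1/N+N/H)$. This is $O(H^{-1/2})$ for $N\approx\sqrt H$.

At that stage, write the intercepts of the curve as $e_1/\mu_1$ and $e_2/\mu_2$. Since each $F^i$ is nearly constant along the curve, the rule can be held to either intercept while an equilibrium nearly achieves the other. Mixing these examples gives every pair in Theorem 1.

**Extension to $n$ agents, and sharpness.** With $n$ agents, each new state offers one option per agent. If the level set approaches the origin, some agent's equilibrium payoff can be made large while the rule obtains almost nothing. That agent receives weight zero. For Theorem 2(b), we maximize a curved objective whose curvature changes by $\Theta(1/H)$ per stage. This change pays for a discrepancy of order $H^{-1/2}$ between $n$ simultaneous guarantees.

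## 5. Case study: a two-stage prisoner's dilemma

Requiring equilibrium play removes even the guarantee for total welfare. The example uses an inferior continuation equilibrium as a punishment, the classical device of Benoit and Krishna [13].

**Proposition 1.** *Let $n=H=2$ and $0<\delta\le1/8$. For every backward rule $\sigma$, there is a Markov potential game with two actions per agent in which:*

1. *a strict pure MPE gives each agent more than $1$;*
2. *if the first-stage lottery of $\sigma$ is an $\varepsilon$-coarse correlated equilibrium of $Q_1^\sigma$, then $\sigma$ gives each agent at most $3\delta+2\varepsilon/\delta$.*

*Proof.* Stage 2 has two states. In each, both agents receive $2\delta$ at $(0,0)$, $\delta$ at $(1,1)$, and zero otherwise. The rule's common values at these states do not depend on stage 1. Name the states $X,Y$ so that the value at $X$ is at most the value at $Y$. Stage 1 has the following rewards and successors.

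| | $a_2=0$ | $a_2=1$ |
|---|---|---|
| $a_1=0$ | $(1-\delta/2,\,1-\delta/2)$; $X$ | $(0,1)$; $Y$ |
| $a_1=1$ | $(1,0)$; $Y$ | $(\delta,\delta)$; $Y$ |

These rewards have potential $0$, $\delta/2$ or $3\delta/2$ when zero, one or two agents play 1. Continuation payoffs are common, so the game is a Markov potential game.

Play $(0,0)$ at stage 1 and at $X$, and play $(1,1)$ at $Y$. Each agent gets $1+3\delta/2$, whereas a first-stage deviation yields $1+\delta$. This is a strict MPE.

In $Q_1^\sigma$, action 1 dominates action 0 by at least $\delta/2$. In an $\varepsilon$-coarse correlated equilibrium, each agent therefore plays 0 with probability at most $2\varepsilon/\delta$. Each agent then expects at most $\delta+2\varepsilon/\delta$ at stage 1 and at most $2\delta$ at stage 2. ∎

This game satisfies the interdependence assumption of [1]: under any policy, changing the opponent's action changes an agent's $Q$-value. This is immediate at stage 2. At stage 1, the reward changes by at least $1-\delta$ and the continuation value by at most $2\delta$.

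The rule of [3] selects a pure stage equilibrium whenever one exists, so its lift gives each agent at most $3\delta$. Corollary 6 of [1] asserts that this policy has total welfare at least that of every MPE, which is false here. The Bellman argument for unconstrained welfare does not transfer, because improving a continuation can destroy an earlier equilibrium.

## 6. Conclusions

For continuous, monotone, homogeneous criteria, changing the actor or enriching the critic cannot improve the limiting worst-case ratio beyond that of a weighted sum, as long as the result is a backward rule. Better guarantees require restrictions on the game or a departure from Definition 2. It remains open how much information must pass from earlier stages to later ones to achieve a given improvement.

## Appendix A. Proof of Theorem 1

Fix $L\ge1$. Write $x\preceq y$ if $a\cdot x\le a\cdot y$ for every $a\in\{1,L\}^n$. Equivalently,
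$$L\,|(x-y)^+|\le|(y-x)^+|.$$
This relation is transitive, is implied by $x\le y$, and is preserved by nonnegative linear combinations. We use three further facts for $x,y\ge0$.

- **(O1)** If $x\preceq y$, then $|x|\le|y|$ and $x\le y+(|y|/L)\mathbf 1$. The second claim follows from $|(y-x)^+|\le|y|$.
- **(O2)** If $x\preceq y$ and $W$ is $L$-regular, then $W(x)\le W(y)$. To see this, compare both values with $W$ at the coordinatewise minimum of $x$ and $y$.
- **(O3)** If $p\in\Delta_n$ and $t\ge0$, then $p+t(e_i-e_j)\preceq(1+Lt)p$, because $a\cdot p\ge1$.

The following proposition yields both Theorem 1 and Theorem 2(a).

**Proposition 2.** *Let $B\ge n$, let $N\ge1$ be an integer, and let $H\ge nN^2+2$. Put*
$$T=H-nN^2-1,\qquad R=\frac{T}{nB},\qquad\eta=\frac{3nB^2L}{N}.$$
*For every backward rule $\sigma$ there is $\mu\in\Delta_n$ with the following property. For all $u,v\in[0,1]^n$ with $\mu\cdot u\le\mu\cdot v$, some game with $n$ actions per agent and at most $n^2N^3+1$ states has an MPE $\pi$ such that, at every initial state,*
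$$V_1^\sigma\preceq R(v+g),\qquad V_1^\pi\ge R(1-\eta)u,$$
*where $g\ge0$ and $|g|\le n^2/B$.*

*We may take $g=0$ if there is $K<B/n$ such that $V_{i,h}^{\pi'}(s)\le K|V_h^\sigma(s)|$ for all games, MPEs $\pi'$ and $i,h,s$.*

### A.1. The construction

Let $m=nN^2$ and $\mathcal A_i=[n]$. The states are a sink $\bot$, prize states $o_1,\dots,o_n$, and $(n-1)N$ states at each *level* $k=1,\dots,m$. Their number is at most $n^2N^3+1$. Let $\mathcal S_k$ consist of the sink, the prize states and the states of levels at most $k$.

State $o_i$ pays $e_i$ at each of the last $T$ stages. There are no other rewards. At stages $h\ge2$, every state moves to itself, with one exception: a level-$k$ state makes a decision at stage $m+2-k$. There, every joint action that is not *unanimous*, meaning of the form $(i,\dots,i)$, leads to $\bot$. The transitions of unanimous actions are defined below. At stage 1, all states and actions share one transition distribution, which is chosen last.

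Every policy supported on unanimous actions is an MPE. At any state, either actions have no effect or a unilateral deviation gives value zero.

Suppose levels $1,\dots,k$ have been specified. For $s\in\mathcal S_k$, put
$$\bar v(s)=V^\sigma_{m+2-k}(s)/T,\qquad b_i(s)=\max_{\pi\text{ unanimous}}V^\pi_{i,m+2-k}(s)/T .$$
By Definition 2, these values do not depend on the unspecified stages. They also do not change as $k$ increases, because $s$ waits during the added stages.

For $x\in\mathbb R_+^n$, define
$$F_k^i(x)=\max\Big\{\sum_sw_sb_i(s):\ w\in\Delta(\mathcal S_k),\ \sum_sw_s\bar v(s)\preceq x\Big\}.$$
This linear program is bounded, and the sink makes it feasible. Hence $F_k^i$ is nonnegative, concave and piecewise linear, and in particular continuous. It is nondecreasing in $k$ and with respect to $\preceq$. Mixing $o_i$ with $\bot$ gives
$$F_k^i(x)\ge x_i\qquad\text{whenever }x_i\le1.\tag{1}$$

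Let
$$J_k=\{i:\ F_k^i(x)<1/n\text{ for all }x\ge0\text{ with }|x|\le1/B\}.$$
These sets are nonincreasing in $k$. If $J_k\ne\emptyset$, let $\Phi_k=\sum_{i\in J_k}F_k^i$. For nonzero $x\ge0$ supported on $J_k$, put
$$G_k(x)=\max\{t>0:\Phi_k(x/t)\ge1\}.$$
By (1), the definition of $J_k$ and continuity, this maximum exists and
$$|x|\le G_k(x)\le B|x|,\qquad\Phi_k\big(x/G_k(x)\big)=1.\tag{2}$$
The function $G_k$ is homogeneous and nondecreasing for $\preceq$. Since $\{\Phi_k\ge1\}$ is convex, $G_k$ is superadditive and therefore concave. By (2),
$$\rho_k(x)=\Big(F_k^i\big(x/G_k(x)\big)\Big)_{i\in J_k}$$
is a probability vector.

We now define level $k+1$. Let $j_0=\min J_k$. For each $j\in J_k\setminus\{j_0\}$, divide the segment $[e_{j_0},e_j]$ into $N$ equal cells. Assign one state to each cell $[p,q]$, and put
$$x=p/G_k(p),\qquad y=q/G_k(q).$$
For $i\in J_k$, choose $x^i\in\{x,y\}$ to maximize $F_k^i$. At this state, action $(i,\dots,i)$ leads to a distribution attaining $F_k^i(x^i)$. All other actions lead to $\bot$. Unassigned states of level $k+1$, including all of them when $J_k=\emptyset$, lead to $\bot$.

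### A.2. Extracting the weights

For $j\in J_k\setminus\{j_0\}$, define
$$I_k^j=\int_0^1G_k\big((1-t)e_{j_0}+te_j\big)\,dt,\qquad D_k^j=\tfrac12\big|\rho_k(e_{j_0})-\rho_k(e_j)\big|.$$

**Lemma 1.** *If $J_{k+1}=J_k$, then*
$$D_k^j\le2N\,(I_{k+1}^j-I_k^j)+\frac{BL}{2N}.$$

*Proof.* Consider a cell $[p,q]$ and its state $s$, and let $d=\frac12|\rho_k(p)-\rho_k(q)|$. For $i\in J_k$, let $\beta_i$ be the probability that $\sigma$ plays $(i,\dots,i)$ there. Then
$$\bar v(s)\preceq z:=\sum_i\beta_ix^i+\Big(1-\sum_i\beta_i\Big)x\in[x,y].$$
Also $b_i(s)\ge\max\{F_k^i(x),F_k^i(y)\}$ for each $i\in J_k$. The point mass at $s$ is feasible for every $F_{k+1}^i(z)$, so
$$\Phi_{k+1}(z)\ge\sum_{i\in J_k}\max\{\rho_k^i(p),\rho_k^i(q)\}=1+d.$$
Concavity and $\Phi_{k+1}(0)\ge0$ give $\Phi_{k+1}(z/(1+d))\ge1$. Thus $G_{k+1}(z)\ge1+d$.

Let $\ell$ be the linear function on the span of $p,q$ that agrees with $G_k$ at $p$ and $q$. Then $\ell(z)=1$, and $|z|\le1$ by (2). On $[p,q]$, the concave function $G_{k+1}-\ell$ is nonnegative at both endpoints and at least $d$ at $z/|z|$. Its average over the cell is therefore at least $d/2$.

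Let $\widehat I_k^j$ be the trapezoidal approximation to $I_k^j$ on these cells. Summing over the cells and using the triangle inequality gives
$$I_{k+1}^j\ge\widehat I_k^j+\frac{D_k^j}{2N}.$$

By (O3) and (2), the integrand of $I_k^j$ is $BL$-Lipschitz. A concave function lies below its endpoint tangents, so its trapezoidal error on a cell of length $1/N$ is at most $1/(8N^2)$ times its decrease in slope. The total decrease is at most $2BL$. Hence $I_k^j-\widehat I_k^j\le BL/(4N^2)$, and the lemma follows. ∎

**Lemma 2.** *There are a set $J$, equal to some $J_k$ and possibly empty, and numbers $\mu_j\in[1,B]$ for $j\in J$, such that*
$$F_m^i(e_j/\mu_j)\ge(1-\eta)/\mu_i\qquad\text{for all }i,j\in J.\tag{3}$$
*For each $i\notin J$, there is $y^i\ge0$ with*
$$|y^i|\le1/B,\qquad F_m^i(y^i)\ge1/n.\tag{4}$$

*Proof.* Statement (4) holds for any $J=J_k$, by definition and monotonicity in $k$. If $J_m=\emptyset$, take $J=\emptyset$.

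Otherwise, $J_0,J_{N^2},\dots,J_{nN^2}$ are $n+1$ nested nonempty subsets of $[n]$, so two consecutive ones coincide. Call this set $J$. Lemma 1 applies to all $N^2$ steps between them. Telescope and use $1\le I_k^j\le B$. At one of these steps,
$$\sum_{j\in J\setminus\{j_0\}}D_k^j\le n\Big(\frac{2B}N+\frac{BL}{2N}\Big)\le\frac\eta B .$$
Put $\mu_j=G_k(e_j)$. Total variation distance bounds the difference in each coordinate. So for $i,j\in J$, the triangle inequality and (1) give
$$F_k^i(e_j/\mu_j)=\rho_k^i(e_j)\ge\rho_k^i(e_i)-\frac\eta B\ge\frac1{\mu_i}-\frac\eta B\ge\frac{1-\eta}{\mu_i}.$$
Finally, $F_m^i\ge F_k^i$. ∎

### A.3. The first stage

*Proof of Proposition 2.* Extend the vector $\mu$ of Lemma 2 by zero outside $J$. Its normalization is the required weight vector. If $J=\emptyset$, the argument works for every pair $u,v$, so any weight vector will do.

Let $\tau=1/(nB)$ and suppose $\mu\cdot u\le\mu\cdot v$. The first-stage transition is the following mixture.

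- For $i,j\in J$, use a distribution attaining $F_m^i(e_j/\mu_j)$ with weight $\tau\mu_iu_i\,\mu_jv_j/(\mu\cdot v)$. If $\mu\cdot v=0$, then $u$ vanishes on $J$ and we set these weights to zero.
- For $i\notin J$, use a distribution attaining $F_m^i(y^i)$ with weight $\tau nu_i$.
- Put the remaining mass on $\bot$.

The weights in the first two items sum to at most $\tau B|J|+\tau n(n-|J|)\le1$. Adding the constraints of the linear programs gives
$$V_1^\sigma/T\preceq\tau(v+g),\qquad g=n\sum_{i\notin J}u_iy^i,\qquad|g|\le n^2/B.$$

In each component that attains a value of $F_m^i$, follow a unanimous policy that is optimal for agent $i$. By (3), (4) and nonnegativity of rewards, this mixture has value at least $T\tau(1-\eta)u$.

We convert the mixture into one Markov policy by the argument of Derman and Strauch [14]. Let $d_h(s,a)$ be its state-action probabilities and set
$$\pi_h(a|s)=\frac{d_h(s,a)}{\sum_{a'}d_h(s,a')}.$$
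Use any unanimous action at stage 1, at the sink, and wherever the denominator vanishes. Induction on $h$ shows that $\pi$ has the same state-action probabilities, and hence the same value. It is unanimous, so it is an MPE.

Under the additional hypothesis, $b_i(s)\le K|\bar v(s)|$. By (O1), $F_k^i(x)\le K|x|$. Since $K/B<1/n$, every $J_k$ equals $[n]$, and $g=0$. ∎

*Proof of Theorem 1.* Take $B=2n^2/\delta$ and $L=4n/\delta$. Then $\eta\le\delta$ and $|g|\le\delta/2$. Also $T\ge H/2$, so $R\ge\delta H/(4n^3)$. Since $|v+g|\le2n$, fact (O1) gives
$$V_1^\sigma\le R\big(v+g+\tfrac\delta2\mathbf 1\big)\le R(v+\delta\mathbf 1).\qquad∎$$

## Appendix B. Proof of Corollary 1 and Theorem 2(a)

*Proof of Corollary 1.* Fix $\alpha>\lambda(W)$. For each $\mu\in\Delta_n$, Definition 4 provides $u,v$ with $\mu\cdot u\le\mu\cdot v$ and $W(v)<\alpha W(u)$. Add a small multiple of $\mathbf 1$ to $v$ so that both inequalities are strict, and rescale the pair into $[0,1]^n$. The pair then works for all weights near $\mu$. By compactness, finitely many pairs cover $\Delta_n$.

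Choose $\delta>0$ so that each of these pairs satisfies
$$W(v+\delta\mathbf 1)\le\alpha(1-\delta)W(u)-\delta.$$
For large $H$ and any backward rule, Theorem 1 gives a game with $W(V_1^\sigma)\le\alpha W(V_1^\pi)-\delta R$. Take $c=\delta^2/(4n^3)$. Together with $\alpha_H\ge\lambda$, this also proves the limit. ∎

*Proof of Theorem 2(a).* Normalize $W$ as in the definition of regularity. Then $|x|\le W(x)\le L|x|$, so $\lambda(W)\ge1/L$. Suppose $\sigma$ has ratio $\alpha\ge\lambda(W)$. For every MPE $\pi$,
$$V_{i,h}^\pi\le W(V_h^\pi)\le L\,W(V_h^\sigma)\le L^2|V_h^\sigma|.$$
Apply Proposition 2 with $B=2nL^2$ and $N=\lfloor\sqrt{(H-2)/n}\rfloor$. Then $g=0$ and $\eta=12n^3L^5/N$. Since $\alpha\le1$, we may assume $\eta<1$.

By (O2) and homogeneity, $\mu\cdot u\le\mu\cdot v$ implies $W(v)\ge\alpha(1-\eta)W(u)$. Thus $\alpha(1-\eta)\le\lambda(W)$, and so $\alpha\le\lambda(W)+\eta$. ∎

## Appendix C. Proof of Theorem 2(b)

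The rule below works for arbitrary nonnegative rewards, so we may rescale each agent's payoffs to make $W(e_i)=1$. This preserves $\lambda(W)$. It also preserves the hypothesis on pairs, which for a concave homogeneous function says that $W$ is nonlinear on each coordinate plane.

Let $w^*=\max_{\Delta_n}W>1$. For any $\mu$, compare a maximizer $u$ with a vertex $v$ of largest weight. This shows that $\lambda(W)\le1/w^*$.

Choose $\kappa\in(0,1]$ with $W(e_i+e_j)\ge2+(n-1)\kappa$ for all $i\ne j$. Let $x_j$ and $x_l$ be the largest and second largest coordinates of $x\in\Delta_n$. Split off $x_l(e_j+e_l)$ and use superadditivity:
$$W(x)\ge1+(n-1)\kappa x_l\ge1+\kappa(1-x_j).\tag{5}$$

Set
$$c_0=\kappa/5,\qquad\zeta=\frac{c_0}{12\sqrt H},\qquad\gamma=\frac{c_0}{2H}=\frac{72\zeta^2}{c_0}.$$
Let $\varphi(x)=1-\|x\|^2$ and $\chi(t)=1-3t^2+2t^3$. For $c\in[c_0,2c_0]$ and $x\in\Delta_n$, define
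$$M_c(x)=1+c\varphi(x),\qquad U_c^j(x)=M_c(x)\big(1+\zeta\chi(x_j)\big).$$
Extend $M_c$ and $U_c^j$ homogeneously to $\mathbb R_+^n$.

On $[0,1]$ we have $0\le\chi\le1$, $|\chi'|\le3/2$ and $|\chi''|\le6$. On $\Delta_n$ we have $1\le M_c\le2$. Since $\zeta\le c/12$, the second derivative of $U_c^j$ along any unit direction within $\Delta_n$ is at most
$$-2c+6c\zeta+12\zeta<0.$$
Thus $U_c^j$ is concave on $\Delta_n$, and its extension is concave and superadditive. In particular,
$$U_c^j(r)\ge\beta^j\cdot r\quad\text{for }r\ge0,\qquad\text{where }\beta^j=\mathbf 1+\zeta(\mathbf 1-e_j).\tag{6}$$

**Lemma 3.** *If $z$ maximizes $M_c$ on a polytope $C\subset\mathbb R_+^n$, then $U_c^j(y)\le U_{c+\gamma}^j(z)$ for all $y\in C$ and all $j$.*

*Proof.* We may assume $y\ne0$, which forces $z\ne0$. Put $x=z/|z|$, $x'=y/|y|$ and $d=\|x-x'\|$. From $M_c(z)=(1+c)|z|-c\|z\|^2/|z|$, we compute
$$\nabla M_c(z)\cdot x'=M_c(x')+cd^2.$$
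Optimality and homogeneity give $\nabla M_c(z)\cdot y\le M_c(z)$. Since $M_c(x')\le2$,
$$M_c(y)\,(1+cd^2/2)\le M_c(z).\tag{7}$$

Next, $|\chi'(x_j)|=6x_j(1-x_j)\le6\varphi(x)$. Taylor's theorem gives
$$\frac{1+\zeta\chi(x'_j)}{1+\zeta\chi(x_j)}\le1+6\zeta\varphi(x)d+3\zeta d^2\le\Big(1+\frac{cd^2}2\Big)\Big(1+\frac{36\zeta^2\varphi(x)}c\Big).\tag{8}$$
The last step uses $6\zeta\varphi d\le cd^2/4+36\zeta^2\varphi^2/c$, together with $\varphi\le1$ and $3\zeta\le c/4$. Finally,
$$M_c(x)\big(1+36\zeta^2\varphi(x)/c\big)\le M_c(x)+\gamma\varphi(x)=M_{c+\gamma}(x).$$
Combining this with (7) and (8) proves the lemma. ∎

For $1\le h\le H+1$, let $c(h)=c_0+(H+1-h)\gamma\in[c_0,2c_0]$. At stage $h$, the rule chooses a lottery whose expected $Q_h^\sigma$-vector maximizes $M_{c(h+1)}$. We claim that, for every $\pi,h,s,j$,
$$U_{c(h)}^j\big(V_h^\sigma(s)\big)\ge\beta^j\cdot V_h^\pi(s).\tag{9}$$
Both sides vanish at $h=H+1$. If (9) holds at $h+1$, then superadditivity, homogeneity and (6) give
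$$U_{c(h+1)}^j\big(Q_h^\sigma(s,a)\big)\ge\beta^j\cdot Q_h^\pi(s,a)\qquad\text{for every }a.$$
Apply Lemma 3 to the convex hull of the vectors $Q_h^\sigma(s,a)$, and average over $a\sim\pi_h(\cdot|s)$. This proves (9) at $h$.

Now let $x_j$ be the largest coordinate of $x\in\Delta_n$, and put $t=1-x_j$. Then $\varphi(x)\le2t$ and $\chi(x_j)\le3t$. By (5),
$$U_c^j(x)\le(1+4c_0t)(1+3\zeta t)\le1+\kappa t\le W(x).$$
Hence (9) implies $W(V_h^\sigma(s))\ge\min_j\beta^j\cdot V_h^\pi(s)$.

By continuity, there is $t_0>0$, depending only on $W$, such that $W(u)\le(1+w^*)/2$ whenever $u\in\Delta_n$ has a coordinate at least $1-t_0$. On $\Delta_n$ we have $\beta^j\cdot u=1+\zeta(1-u_j)$. Separating the cases $u_j\ge1-t_0$ and $u_j<1-t_0$ gives
$$\frac{\beta^j\cdot u}{W(u)}\ge\min\Big\{\frac2{1+w^*},\ \frac{1+\zeta t_0}{w^*}\Big\}\ge\frac1{w^*}+\frac{c_W}{\sqrt H}$$
for some $c_W>0$. Since $\lambda(W)\le1/w^*$, the theorem follows. ∎

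## Appendix D. Proof of Theorem 3

**The guarantee.** At stages $h\ge2$, use random dictatorship: draw an agent uniformly and play a joint action that maximizes that agent's $Q^\sigma$-value. Rewards are nonnegative, so backward induction gives, for every $\pi$,
$$Q_h^\sigma\ge n^{h-H}Q_h^\pi\quad(h\ge1),\qquad V_h^\sigma\ge n^{h-H-1}V_h^\pi\quad(h\ge2).$$
At stage 1, choose a lottery that maximizes $W$ of the expected $Q_1^\sigma$-vector. Monotonicity and homogeneity give ratio $n^{1-H}$ at every stage.

**The upper bounds.** The case $H=1$ is trivial. Let $k=H-1\ge1$, and fix an integer $M>k$ and $\theta\in(0,1)$. Each agent has actions $[n]$. The states are a zero-reward sink and the points of $\{0,\dots,M+k\}^n$.

At stages $2,\dots,H-1$, unanimous action $i$ moves $x$ to $x+e_i$, or to the sink if this leaves the box. Other actions lead to the sink. These stages pay nothing. At stage $H$, unanimous action $i$ at $x$ pays agent $j$ the amount $\theta^{M+k+1-(x+e_i)_j}$. Other actions pay zero.

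Start at stage 2 from $x\in X=\{0,\dots,M\}^n$. Every agent then receives at most $\theta$. Always playing unanimous action $i$ gives agent $i$ the payoff $b=\theta^{M+1-x_i}$. Every other action sequence gives that agent at most $\theta b$. Therefore
$$V_{i,2}^\sigma(x)\le\big(q_i(x)+\theta\big)b,\qquad q_i(x)=\prod_{l=0}^{k-1}\sigma_{2+l}\big((i,\dots,i)\,\big|\,x+le_i\big).$$

The box $Y=\{k,\dots,M\}^n$ lies in $X+le_i$ for every $i$ and $0\le l<k$. Discarding factors that are at most 1 and applying the arithmetic–geometric mean inequality gives
$$\prod_{x\in X}\prod_{i=1}^nq_i(x)\le\prod_{l=0}^{k-1}\prod_{y\in Y}\prod_{i=1}^n\sigma_{2+l}\big((i,\dots,i)\,\big|\,y\big)\le n^{-nk|Y|}.$$
So some pair $(x,i)$ has $q_i(x)\le q:=n^{-k|Y|/|X|}$.

Now define stage 1. Every action leads to $x$, pays zero to agent $i$, and pays 1 to every other agent. The rule's later choices are unchanged. Always playing unanimous action $i$ is a pure MPE that gives agent $i$ the value $b\le\theta$. The rule gives that agent at most $(q+\theta)b$. Under both policies, all other agents have values in $[1,1+\theta]$.

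For $-\infty\le p<0$, we have $W_p(v)\le v_i$. The rule's ratio is therefore at most
$$\frac{q+\theta}{W_p(1,\theta^{-1},\dots,\theta^{-1})}.$$
For the geometric mean, it is at most $(q+\theta)^{1/n}(1+\theta)$. As $\theta\to0$ and $M\to\infty$, these bounds tend to $n^{1-H}$ and $n^{(1-H)/n}$, respectively. ∎

## References

[1] R. Zhang, G. Zardini, A. Ozdaglar, J. Shamma, N. Li. Equilibrium selection for multi-agent reinforcement learning: A unified framework. arXiv:2406.08844. Statement numbers refer to the five-author version.

[2] J. R. Marden, H. P. Young, L. Y. Pao. Achieving Pareto optimality through distributed learning. *SIAM J. Control Optim.* 52, 2014.

[3] B. S. R. Pradelski, H. P. Young. Learning efficient Nash equilibria in distributed systems. *Games Econ. Behav.* 75, 2012.

[4] A. Greenwald, K. Hall. Correlated Q-learning. *ICML*, 2003.

[5] J. C. Harsanyi. Cardinal welfare, individualistic ethics, and interpersonal comparisons of utility. *J. Polit. Econ.* 63, 1955.

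[6] R. B. Myerson. Utilitarianism, egalitarianism, and the timing effect in social choice problems. *Econometrica* 49, 1981.

[7] J. Skalse, A. Abate. On the limitations of Markovian rewards to express multi-objective, risk-sensitive, and modal tasks. *UAI*, 2023. arXiv:2401.14811.

[8] A. Marthe, A. Garivier, C. Vernade. Beyond average return in Markov decision processes. *NeurIPS*, 2023. arXiv:2310.20266.

[9] D. Bryce, W. Cushing, S. Kambhampati. Probabilistic planning is multi-objective. Tech. Rep. ASU-CSE-07-006, Arizona State University, 2007.

[10] P. Vamplew, C. Foale, R. Dazeley. A demonstration of issues with value-based multiobjective reinforcement learning under stochastic state transitions. arXiv:2004.06277, 2020.

[11] U. Siddique, P. Li, C. Wallace, Y. Cao. Inference-time policy alignment for fair reinforcement learning. arXiv:2608.00175, 2026.

[12] S. T. Kiremitci, A. S. Donmez, M. O. Sayin. Decentralized optimal equilibrium learning in stochastic games via single-bit feedback. arXiv:2602.12830, 2026.

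[13] J.-P. Benoit, V. Krishna. Finitely repeated games. *Econometrica* 53, 1985.

[14] C. Derman, R. E. Strauch. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.* 37, 1966.

[15] J. A. Weymark. Generalized Gini inequality indices. *Math. Social Sci.* 1, 1981.
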